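\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\A}{\mathcal A}
\newcommand{\Ob}{\mathcal O}
\newcommand{\pn}{\partial_\nu}
\newcommand{\eps}{\varepsilon}

\title[A curvature obstruction to null controllability]{A curvature obstruction to the boundary null controllability of the heat equation with a Wentzell condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
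On an interval, the heat equation with the Wentzell condition $au_{xx}+du_x-bu=0$ at one end is known to be null controllable from the other end when $ad>0$. We determine how far this extends to smooth bounded domains of $\R^N$, with the condition $a\pn^2u+d\pn u-bu=0$, $a\ne0$, on some boundary components and a Dirichlet control on an open subset of the others. The statement fails for a spherical shell of outer radius $(N-1)a/d$. We prove that there is no other kind of obstruction: null controllability holds, in any time, if and only if no Wentzell component has constant mean curvature $d/a$. We then measure the obstruction in the plane, for $a=d=1$ and $b=0$. In a class of annular domains bounded in $C^{m+2}$, $m\ge2$, whose outer curvature differs somewhere from the critical value by at least $\eps$, the logarithm of the worst control cost in a fixed time has exact order $\eps^{-1/m}$ as $\eps\to0$.
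\end{abstract}

\maketitle

\section{Introduction}
Fix $T>0$ and a smooth bounded connected open set $\Omega\subset\R^N$, $N\ge1$, whose boundary is the disjoint union of two nonempty closed sets $\Gamma_0$ and $\Gamma_1$. Given a nonempty relatively open set $\gamma\subset\Gamma_0$, we ask when the system
\begin{equation}\label{sys}
\begin{cases}
u_t=\Delta u&\text{in }\Omega_T:=\Omega\times(0,T),\\
u=f\mathbf 1_\gamma&\text{on }\Gamma_0\times(0,T),\\
a\pn^2u+d\pn u-bu=0&\text{on }\Sigma:=\Gamma_1\times(0,T),\\
(u,u|_{\Gamma_1})|_{t=0}=(u_0,v_0)
\end{cases}
\end{equation}
can be driven to zero. Here $\nu$ is the outer unit normal, $\pn^2u=D^2u(\nu,\nu)$, and $a,b,d$ are real numbers with $a\neq0$. The data are $u_0\in L^2(\Omega)$ and $v_0\in L^2(\Gamma_1)$, and the control is $f\in L^2(\gamma_T)$, where $\gamma_T=\gamma\times(0,T)$.

Let $H=\operatorname{div}_\Gamma\nu$ be the mean curvature of $\Gamma_1$, normalized as the sum of the principal curvatures. Since $\Delta u=\pn^2u+H\pn u+\Delta_\Gamma u$ on $\Gamma_1$, the third line of \eqref{sys} is equivalent, for smooth solutions, to
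\begin{equation}\label{dyn}
u_t=\Delta_\Gamma u-k\,\pn u+\beta u\quad\text{on }\Sigma,\qquad k(x):=\frac da-H(x),\quad \beta:=\frac ba .
\end{equation}
When $N=1$, we take $H$ and all tangential derivatives to be zero. The interior acts on the boundary only through $k$. The difficulty is that this coefficient depends on the shape of $\Gamma_1$: even if $ad>0$, it may change sign or vanish on open sets.

Second order boundary conditions go back to Wentzell's work on diffusion processes \cite{We}, and their meaning in heat conduction is explained in \cite{Go}. Condition \eqref{dyn} is usually studied with a constant $k>0$, which gives a self-adjoint problem. V\'azquez and Vitillaro \cite{VV} proved well-posedness in an $H^1$ setting for a constant $k$ of either sign.

Our starting point is the theorem of Chorfi, Ismailov, Maniar and \"Oner \cite{CIMO}. Using the moment method of \cite{FR}, they proved that \eqref{sys} is null controllable in any time when $N=1$ and $ad>0$, and they proposed the rectangle as the next case. In higher dimensions the closest work is that of Maniar, Meyries and Schnaubelt \cite{MMS}, who obtained a Carleman estimate and interior null controllability for \eqref{dyn} with a constant $k>0$. Drift terms were added in \cite{KM}, and controls acting in the surface equation were treated in \cite{CEKM}. The survey \cite{CM} describes these results. It also discusses the different extension in which $u_{xx}$ is replaced by $\Delta u$; that problem has no surface diffusion and is not considered here. To our knowledge, controllability has not been studied when $k$ vanishes somewhere or changes sign. For heat equations coupled in the interior, such a coefficient can produce a positive minimal control time \cite{ABGT}.

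We prove two results. The first, Theorem \ref{thmA}, identifies the condition that replaces $ad>0$: System \eqref{sys} is null controllable, and then in every time, if and only if $aH\not\equiv d$ on each component of $\Gamma_1$. Necessity is elementary. Sufficiency uses a Carleman weight which, unlike that of \cite{MMS}, varies along $\Gamma_1$. For $N\ge2$, Alexandrov's theorem then shows that the only obstruction is a round sphere of radius $(N-1)|a/d|$.

The second result, Theorem \ref{thmB}, shows how expensive control can be near that sphere. We take $N=2$, $a=d=1$, $b=0$, and annular domains in a fixed bounded class of regularity $C^{m+2}$, $m\ge2$. If $\Gamma_1$ is a concentric circle and $|k|=\eps$, the cost in a fixed time is $O(1/\eps)$. We construct corrugated circles with $\max|k|\ge\eps$ for which it is at least $\exp(c\eps^{-1/m})$. We also prove that, for small $\eps$, it is at most $\exp(C\eps^{-1/m})$ for every domain of the class with $\max|k|\ge\eps$.

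Section \ref{s2} sets up the semigroup and its adjoint. Section \ref{s3} contains the Carleman estimate and the curvature criterion. The lower and upper bounds for the cost are proved in Section \ref{s4}, and Section \ref{s5} lists some remaining questions.

\section{Well-posedness}\label{s2}
We work in $\LL=L^2(\Omega)\times L^2(\Gamma_1)$, with its usual inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For real functions $k_1,k_2\in C^\infty(\Gamma_1)$, define
\begin{align*}
\A_{k_1,k_2}(u,v)&=(\Delta u,\ \Delta_\Gamma v-k_2\pn u+\beta v),\\
D(\A_{k_1,k_2})&=\{(u,v)\in H^2(\Omega)\times H^2(\Gamma_1):\ u|_{\Gamma_0}=0,\ u|_{\Gamma_1}=k_1v\}.
\end{align*}
By \eqref{dyn}, the operator associated with \eqref{sys} is $\A:=\A_{1,k}$.

\begin{proposition}\label{gen}
The operator $\A_{k_1,k_2}$ generates an analytic semigroup on $\LL$, and its adjoint is $\A_{k_2,k_1}$. For $0\le t\le1$, the norm of the semigroup stays bounded when $k_1,k_2$ stay bounded in $C^2$ and $\Omega$ is deformed by diffeomorphisms that are bounded in $C^4$ together with their inverses.
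\end{proposition}

\begin{proof}
Let $\mathcal Dv$ be the harmonic function equal to $v$ on $\Gamma_1$ and to $0$ on $\Gamma_0$. The map $\mathcal D$ is bounded from $H^s(\Gamma_1)$ to $H^{s+1/2}(\Omega)$ for $-\frac12\le s\le\frac32$; see \cite{LM}. Let $\A_0=\operatorname{diag}(\Delta,\Delta_\Gamma)$ with domain $(H^2\cap H_0^1)(\Omega)\times H^2(\Gamma_1)$. It is self-adjoint and nonpositive. The isomorphism $(u,v)\mapsto(u-\mathcal D(k_1v),v)$ of $\LL$ maps $D(\A_{k_1,k_2})$ onto $D(\A_0)$ and transforms $\A_{k_1,k_2}$ into $\A_0+\mathcal P$, where
\[
\mathcal P(w,v)=\big(-\mathcal D(k_1\Delta_\Gamma v+k_1F),\,F\big),\qquad F=\beta v-k_2\pn\big(w+\mathcal D(k_1v)\big).
\]
For $W=(w,v)\in D(\A_0)$, the trace theorem and interpolation give
\[
\|\mathcal PW\|\le C\big(\|w\|_{H^{7/4}}+\|v\|_{H^{3/2}}\big)\le C\|(1-\A_0)W\|^{7/8}\|W\|^{1/8}.
\]
Hence $\|\mathcal P(z-\A_0)^{-1}\|\le C|z|^{-1/8}$ for $|z|\ge1$ and $|\arg z|\le3\pi/4$. A Neumann series yields $\|(z-\A_0-\mathcal P)^{-1}\|\le C/|z|$ for large $z$ in this sector, which proves generation. The constants come from elliptic, trace and interpolation inequalities, so they have the stated uniformity. Finally, Green's formula gives $\A_{k_2,k_1}\subset\A_{k_1,k_2}^*$. These two operators have a common resolvent point and are therefore equal.
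\end{proof}

By an \emph{adjoint solution} we mean $\Phi(t)=(\varphi(t),\psi(t))=e^{t\A^*}\Phi_0$ with $\Phi_0\in D(\A^*)$ real. It satisfies
\begin{equation}\label{adj}
\begin{cases}
\varphi_t=\Delta\varphi&\text{in }\Omega_T,\\
\varphi=0&\text{on }\Gamma_0\times(0,T),\\
\varphi=k\psi,\quad \psi_t=\Delta_\Gamma\psi-\pn\varphi+\beta\psi&\text{on }\Sigma.
\end{cases}
\end{equation}
Elliptic regularity, used alternately on $\Gamma_1$ and in $\Omega$, gives $D((\A^*)^n)\subset H^{2n}(\Omega)\times H^{2n}(\Gamma_1)$ for all $n$. Thus $\Phi$ is smooth for $t>0$, and each of its derivatives grows at most like a power of $1/t$ as $t\to0$. We write
\[
\Ob=\iint_{\gamma_T}|\pn\varphi|^2 .
\]

\begin{definition}
For $U_0=(u_0,v_0)\in\LL$ and $f\in L^2(\gamma_T)$, the solution of \eqref{sys} by transposition is the function $U:[0,T]\to D(\A^*)'$ such that, for every adjoint solution,
\begin{equation}\label{tr}
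\langle U(t),\Phi_0\rangle=(U_0,\Phi(t))-\int_0^t\!\!\int_\gamma f(t-t')\,\pn\varphi(t')\,dS\,dt'.
\end{equation}
\end{definition}
Green's formula shows that smooth solutions satisfy \eqref{tr}.

\section{Controllability and the curvature condition}\label{s3}

\begin{definition}
A null control for $U_0$ is a function $f\in L^2(\gamma_T)$ for which $U(T)=0$. System \eqref{sys} is null controllable in time $T$ if every $U_0\in\LL$ has a null control. The cost is
\[
K_T(\Omega)=\sup_{\|U_0\|\le1}\ \inf\{\|f\|_{L^2(\gamma_T)}:\ f\text{ is a null control for }U_0\}.
\]
\end{definition}
A null control can be extended by zero to a longer time interval, so $K_T$ is nonincreasing in $T$. We shall use the following standard duality.

\begin{lemma}\label{dual}
The datum $U_0$ has a null control of norm at most $M$ if and only if $|(U_0,\Phi(T))|\le M\Ob^{1/2}$ for every adjoint solution.
\end{lemma}

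\begin{proof}
Necessity follows from \eqref{tr}. Conversely, the inequality makes $\pn\varphi|_{\gamma_T}\mapsto(U_0,\Phi(T))$ a well-defined functional of norm at most $M$ on a subspace of $L^2(\gamma_T)$. Its Riesz representative, reversed in time, is a null control.
\end{proof}

Next we record the computation underlying the Carleman method of Fursikov and Imanuvilov \cite{FI}. For parameters $0<r\le1$ and $\lambda\ge1$, put
\[
\tau(t)=\frac\lambda r+\frac{\lambda}{r^{3/4}}\Big(\frac1t+\frac1{T-t}\Big).
\]
The curvature criterion needs only $r=1$; small values of $r$ are used in Section \ref{s4}. We have
\begin{equation}\label{tau}
\tau\ge\lambda/r,\qquad|\tau'|\le\lambda^{-1}r^{3/4}\tau^2,\qquad|\tau''|\le2\lambda^{-2}r^{3/2}\tau^3 .
\end{equation}

\begin{lemma}\label{ident}
Let $M$ be a compact Riemannian manifold, possibly with boundary. Let $\ell=\tau(t)p(x)$ and $\mu=\tau(t)\mu_0(x)$, where $p\le-1$ and $\mu_0$ are smooth. Let $y$ be smooth on $M\times(0,T)$, with each derivative bounded by a power of $\tau$. Set $w=e^\ell y$, $q=\Delta\ell+\mu$ and $V=|\nabla\ell|^2+\ell_t$. Then
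\[
\int_0^T\!\!\int_M(\mathcal I_1+\mathcal I_2)+\int_0^T\!\!\int_{\partial M}\mathcal J\le\frac12\int_0^T\!\!\int_Me^{2\ell}|y_t-\Delta y|^2,
\]
where
\begin{align*}
\mathcal I_1&=2D^2\ell(\nabla w,\nabla w)+\mu|\nabla w|^2+\big[2D^2\ell(\nabla\ell,\nabla\ell)-\mu|\nabla\ell|^2\big]w^2,\\
\mathcal I_2&=w\nabla q\cdot\nabla w+\big[2\nabla\ell\cdot\nabla\ell_t+\tfrac12\ell_{tt}-\mu\ell_t-\tfrac12\mu^2\big]w^2,\\
\mathcal J&=-\pn\ell\,\big[(\pn w)^2+Vw^2-|\nabla_\Gamma w|^2\big]-\pn w\,\big[w_t+2\nabla_\Gamma\ell\cdot\nabla_\Gamma w+qw\big].
\end{align*}
\end{lemma}

\begin{proof}
Put $L_1=-\Delta w-Vw$ and $L_2=w_t+2\nabla\ell\cdot\nabla w+qw$. Since $L_1+L_2=e^\ell(y_t-\Delta y)+\mu w$, we have $L_1L_2\le\frac12e^{2\ell}|y_t-\Delta y|^2+\frac12\mu^2w^2$. Integration by parts produces no terms at $t=0,T$ and gives
\begin{align*}
-\iint\Delta w\,L_2&=\iint\big[2D^2\ell(\nabla w,\nabla w)+\mu|\nabla w|^2+w\nabla q\cdot\nabla w\big]+\iint_{\partial M}\big[\pn\ell\,|\nabla w|^2-L_2\,\pn w\big],\\
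-\iint Vw\,L_2&=\iint\big[\tfrac12V_t+\nabla\ell\cdot\nabla V-\mu V\big]w^2-\iint_{\partial M}V\,\pn\ell\,w^2 .
\end{align*}
Add these identities and expand $V$.
\end{proof}

There exist $\eta\in C^\infty(\overline\Omega)$ and $c_0>0$ such that
\begin{equation}\label{eta}
0\le\eta\le1,\ \ |\nabla\eta|\ge c_0\ \text{ in }\overline\Omega,\qquad \eta=0,\ \ \pn\eta\le-c_0\ \text{ on }\partial\Omega\setminus\gamma .
\end{equation}
This is the construction of \cite[Lemma 1.1]{FI}: enlarge $\Omega$ across $\gamma$, take a positive Morse function vanishing to first order on the new boundary, and move its critical points into the added part. Define
\[
\omega(y)=1+\frac{\sqrt r}{(r+y)^{3/2}},\qquad G(0)=0,\qquad G'(y)=\exp\Big(\Lambda\int_0^y\omega\Big),\qquad0\le y\le1,
\]
where $\Lambda=27C_0/c_0^2$ and $C_0=1+\max|D^2\eta|$. Then $1\le\omega\le2/r$, $|\omega'|\le2\omega/r$ and $\int_0^1\omega\le3$. So $G$ is strongly convex near $0$, while $1\le G'\le e^{3\Lambda}$ for all $r$.

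Given $\delta_0>0$, we call $\zeta\in C^\infty(\overline\Omega)$ \emph{admissible} if
\begin{equation}\label{adm}
|\zeta|+|\nabla\zeta|\le\delta_0,\qquad|D^2\zeta|+r|D^3\zeta|\le\delta_0\,\omega(\eta).
\end{equation}
The corresponding weight is
\[
\ell=\tau p,\qquad p=G(\eta)+\zeta-E,\qquad E=e^{3\Lambda}+2 .
\]
For $\delta_0\le1$ we have $-E-1\le p\le-1$. On $\Gamma_1$ the weight equals $\tau(\zeta-E)$. The next estimate makes no assumption on the sign or the zeros of $k$.

\begin{proposition}\label{carl}
There are $\delta_0\in(0,1]$ and $\lambda_0,C>0$ such that, for all $T>0$, $0<r\le1$, $\lambda\ge\lambda_0$, all admissible $\zeta$ and all adjoint solutions,
\begin{equation}\label{C}
\iint_{\Omega_T}e^{2\ell}\varphi^2+\iint_\Sigma e^{2\ell}\big(\tau^3\varphi^2+\tau|\nabla\varphi|^2\big)\le C\Ob+C\iint_\Sigma\tau^{-1}e^{2\ell}|R\psi|^2 .
\end{equation}
Here $\nabla\varphi$ is the full gradient and $R\psi=2\nabla_\Gamma k\cdot\nabla_\Gamma\psi+\psi\Delta_\Gamma k$. The constants depend only on $N$, $c_0$ and upper bounds for $\|\eta\|_{C^3}$, $|H|$, $|k|$ and $|\beta|$.
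\end{proposition}

\begin{proof}
Assume $\delta_0\le\min(1,c_0/2)$. The constants $c,C$ below do not depend on $\delta_0,\lambda,r,T$. We write $\omega,G'$ for $\omega(\eta),G'(\eta)$, and apply Lemma \ref{ident} on $\overline\Omega$ with $y=\varphi$ and $\mu=3C_0\tau\omega G'$.

\emph{Step 1: interior terms.} We have
\[
D^2p=\omega G'\,(\Lambda\nabla\eta\otimes\nabla\eta+B),\qquad|B|\le C_0 .
\]
Since $|\nabla\zeta|\le\frac12G'|\nabla\eta|$, we also have $|\nabla p|\ge c_0/2$ and $\nabla\eta\cdot\nabla p\ge\frac{c_0}3|\nabla p|$. As $2\Lambda c_0^2/9=6C_0$, it follows that
\[
\mathcal I_1\ge C_0\omega G'\big(\tau|\nabla w|^2+\tau^3|\nabla p|^2w^2\big)\ge c\,\omega\big(\tau|\nabla w|^2+\tau^3w^2\big).
\]
Moreover, $|\mu|+|q|\le C\tau\omega$ and $|\nabla q|\le C\tau\omega/r$. By \eqref{tau} and $\omega\le2/r$,
\[
|\mathcal I_2|\le C\lambda^{-1}\omega\big(\tau|\nabla w|^2+\tau^3w^2\big).
\]
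Thus $\mathcal I_1+\mathcal I_2\ge cw^2$ for large $\lambda$.

\emph{Step 2: boundary terms.} On $\partial\Omega\setminus\gamma$ we have $-\pn\ell\ge c_0\tau/2$. On $\Gamma_0$, $w=0$ and $\mathcal J=-\pn\ell\,(\pn w)^2$. Since $\tau e^{2\ell}\le1$, the contribution of $\Gamma_0$ is at least $-C\Ob$. On $\Gamma_1$ we have $V\ge c\tau^2$ for large $\lambda$, and $|q|\le C\tau^2/\lambda$. Young's inequality gives there
\[
\mathcal J\ge c\big(\tau^3w^2+\tau(\pn w)^2\big)-C\big(\tau|\nabla_\Gamma w|^2+\tau^{-1}w_t^2\big).
\]
With $X=\iint_\Sigma(\tau^3w^2+\tau(\pn w)^2)$ and $Y=\iint_\Sigma\tau|\nabla_\Gamma w|^2$, we obtain
\begin{equation}\label{c1}
\iint_{\Omega_T}w^2+X\le C\Ob+CY+C\iint_\Sigma\tau^{-1}w_t^2 .
\end{equation}

\emph{Step 3: tangential derivatives.} As in \cite{MMS}, we absorb them by means of the surface diffusion. Put $W=\tau^{-1/2}w|_\Sigma$ and
\[
\mathcal M=\iint_\Sigma|W_t-\Delta_\Gamma W|^2=\iint_\Sigma\big(W_t^2+|\Delta_\Gamma W|^2\big).
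\]
Then $Y=-\iint_\Sigma\tau^{3/2}w\,\Delta_\Gamma W\le(X\mathcal M)^{1/2}$ and $\iint_\Sigma\tau^{-1}w_t^2\le2\mathcal M+\lambda^{-2}X$. For large $\lambda$, \eqref{c1} therefore implies
\begin{equation}\label{c2}
\iint_{\Omega_T}w^2+X+Y\le C\Ob+C\mathcal M .
\end{equation}
Multiplying the equation for $\psi$ by $k$ gives $\varphi_t-\Delta_\Gamma\varphi=-k\pn\varphi+\beta\varphi-R\psi$ on $\Sigma$. Hence
\begin{align*}
\tau^{1/2}(W_t-\Delta_\Gamma W)={}&-e^\ell R\psi-k\,\pn w-2\nabla_\Gamma\ell\cdot\nabla_\Gamma w\\
&+\Big(\beta+k\,\pn\ell+\ell_t+|\nabla_\Gamma\ell|^2-\Delta_\Gamma\ell-\frac{\tau'}{2\tau}\Big)w .
\end{align*}
On $\Gamma_1$ we have $|\nabla_\Gamma\ell|\le\delta_0\tau$ and $|\Delta_\Gamma\ell|\le C\tau/r$. With \eqref{tau}, this yields
\[
\mathcal M\le C(\delta_0+\lambda^{-1})^2(X+Y)+C\iint_\Sigma\tau^{-1}e^{2\ell}|R\psi|^2 .
\]
For $\delta_0$ small and $\lambda_0$ large, the first term on the right is absorbed in \eqref{c2}. Since $e^\ell|\nabla\varphi|\le|\nabla w|+C\tau|w|$, we get \eqref{C}.
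\end{proof}

We can now describe all the data that can be driven to zero.

\begin{theorem}\label{thmA}
Let $a\ne0$ and $T>0$, and let $\Gamma_*$ be the union of the connected components of $\Gamma_1$ on which $aH\equiv d$. A datum $U_0=(u_0,v_0)\in\LL$ has a null control if and only if $v_0=0$ on $\Gamma_*$. In that case there is one with
\[
\|f\|_{L^2(\gamma_T)}\le e^{C(1+1/T)}\|U_0\|,
\]
where $C$ is independent of $T$ and $U_0$. In particular, System \eqref{sys} is null controllable in time $T$ if and only if $\Gamma_*=\emptyset$.
\end{theorem}

\begin{proof}
Let $\psi_0$ be an eigenfunction of $\Delta_\Gamma+\beta$ on $\Gamma_*$ with eigenvalue $\alpha$, extended by zero to $\Gamma_1$. Then $(0,e^{\alpha t}\psi_0)$ is an adjoint solution with $\Ob=0$. If $U_0$ has a null control, Lemma \ref{dual} shows that $v_0$ is orthogonal to every such $\psi_0$. Hence $v_0=0$ on $\Gamma_*$.

For the converse we may assume $T\le1$. Every adjoint solution has $\varphi=0$ on $\Gamma_*$. So $(\varphi,\psi|_{\Gamma_1\setminus\Gamma_*})$ is an adjoint solution of the problem in which $\Gamma_*$ is moved from $\Gamma_1$ to $\Gamma_0$. By Lemma \ref{dual}, it is enough to prove
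\begin{equation}\label{obs}
\|\Phi(T)\|^2\le e^{C/T}\Ob
\end{equation}
when $\Gamma_*=\emptyset$. (If the new $\Gamma_1$ is empty, all the surface terms, here and in Proposition \ref{carl}, are absent.)

Take $r=1$. Choose $k_0>0$ so that $\gamma_1=\{|k|>k_0\}$ meets every component of $\Gamma_1$. We claim that, for a suitable admissible $\zeta$ and all large $\lambda$,
\begin{equation}\label{surf}
\mathcal N:=\iint_\Sigma e^{2\ell}\big(\tau^3\psi^2+\tau|\nabla_\Gamma\psi|^2\big)\le C\iint_\Sigma e^{2\ell}\big(|\pn\varphi|^2+\mathbf 1_{\gamma_1}\tau^3\psi^2\big).
\end{equation}
For $N=1$ this is trivial. For $N\ge2$, take a Morse function on $\Gamma_1$, move its critical points into $\gamma_1$ by a diffeomorphism, and extend it to $\chi\in C^\infty(\overline\Omega)$. Then $|\nabla_\Gamma\chi|\ge c_1>0$ on $\Gamma_1\setminus\gamma_1$. Put $C_1=1+\max|D^2_\Gamma\chi|$, $\Lambda_1=3C_1/c_1^2$ and $\zeta=\delta e^{\Lambda_1\chi}$, with $\delta>0$ so small that \eqref{adm} holds.

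Apply Lemma \ref{ident} on the closed manifold $\Gamma_1$, with $y=\psi$, $\ell=\tau(\zeta-E)$ and $\mu=3C_1\Lambda_1\tau\zeta$. Since $D_\Gamma^2\zeta=\Lambda_1\zeta(\Lambda_1\nabla_\Gamma\chi\otimes\nabla_\Gamma\chi+D^2_\Gamma\chi)$, we find
\[
\mathcal I_1\ge c\big(\tau|\nabla_\Gamma w|^2+\tau^3w^2\big)-C\mathbf 1_{\gamma_1}\tau^3w^2,\qquad|\mathcal I_2|\le C\lambda^{-1}\big(\tau|\nabla_\Gamma w|^2+\tau^3w^2\big).
\]
For large $\lambda$, both $\mathcal I_2$ and the term $\beta\psi$ in \eqref{adj} are absorbed. This proves \eqref{surf}.

On $\gamma_1$ we have $|\psi|\le|\varphi|/k_0$. Hence \eqref{surf} and \eqref{C} give
\[
\iint_{\Omega_T}e^{2\ell}\varphi^2+\mathcal N\le C\Ob+C\lambda^{-2}\mathcal N .
\]
Fix $\lambda$ large enough to absorb the last term. On $(T/4,3T/4)$ we have $e^{-2\ell}\le e^{C/T}$, so $\int_{T/4}^{3T/4}\|\Phi\|^2\,dt\le e^{C/T}\Ob$. By Proposition \ref{gen}, $\|\Phi(T)\|\le C\|\Phi(t)\|$ for $t\le T$, and \eqref{obs} follows.
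\end{proof}

\begin{corollary}\label{sphere}
Let $a\ne0$ and $T>0$.
\begin{enumerate}
\item If $N=1$, System \eqref{sys} is null controllable if and only if $d\ne0$.
\item If $N\ge2$ and $ad>0$, it is null controllable unless $\Gamma_1$ contains the outer boundary of $\Omega$ and this boundary is a sphere of radius $(N-1)a/d$.
\item If $N\ge2$ and $ad<0$, it is null controllable unless $\Gamma_1$ contains the boundary of a spherical cavity of radius $(N-1)|a/d|$.
\item If $N\ge2$ and $d=0$, it is always null controllable.
\end{enumerate}
In the exceptional cases, null controllability fails for every $T$, even when $\gamma=\Gamma_0$.
\end{corollary}

\begin{proof}
For $N=1$ we have $H=0$. For $N\ge2$, a compact connected embedded hypersurface of $\R^N$ with constant mean curvature is a round sphere \cite{Al}. A sphere of radius $\rho$ has $H=(N-1)/\rho$ if $\Omega$ lies inside it, and $H=-(N-1)/\rho$ if $\Omega$ lies outside.
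\end{proof}

\begin{remark}
The proof of Theorem \ref{thmA} applies without change to the flat cylinder $(0,1)\times(\R/4l\mathbb Z)$, where $H=0$. Consider the rectangle $(0,1)\times(0,l)$ with the condition $au_{xx}+du_x-bu=0$, $a\neq0$, on $x=1$, and homogeneous Dirichlet or Neumann conditions on the horizontal sides. Its adjoint solutions extend to the cylinder by odd or even reflection. So if $d\ne0$, it is null controllable in any time from any open subinterval of the side $x=0$. If $d=0$, the trace on $x=1$ evolves independently of the control. This settles the rectangle problem proposed in \cite{CIMO}, for this form of the boundary condition.
\end{remark}

\section{The cost of controls near the critical circle}\label{s4}
From now on $N=2$, $a=d=1$ and $b=0$, so that $k=1-H$ and the unit circle is critical. Fix an integer $m\ge2$ and a nonempty open subset $\gamma$ of $\Gamma_0=\{|x|=1/2\}$. Let $\mathcal H_m$ be the set of smooth $2\pi$-periodic functions $h$ with $\|h^{(i)}\|_\infty\le1/4$ for $0\le i\le m+2$. Put
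\[
\Omega_h=\{\rho e^{\mathrm i\theta}:\ 1/2<\rho<e^{h(\theta)}\},
\]
and let $\Gamma_1$ be its outer boundary. The arclength $s$ and the curvature of $\Gamma_1$ are given by
\begin{equation}\label{curv}
\frac{ds}{d\theta}=J:=e^h\sqrt{1+h'^2},\qquad H=\frac1J\Big(1-\frac{h''}{1+h'^2}\Big).
\end{equation}
Write $\eps_h=\max_{\Gamma_1}|1-H|$. By Theorem \ref{thmA}, $K_T(\Omega_h)$ is finite exactly when $\eps_h>0$. We consider the worst cost
\[
\mathcal K_m(\eps,T)=\sup\{K_T(\Omega_h):\ h\in\mathcal H_m,\ \eps_h\ge\eps\}.
\]

\begin{theorem}\label{thmB}
There are $c,C,\eps_0>0$, depending only on $m$ and $\gamma$, such that for all $T>0$ and $0<\eps\le\eps_0$,
\[
T^{-1/2}\exp\big(c\,\eps^{-1/m}\big)\le\mathcal K_m(\eps,T)\le\exp\Big(C\eps^{-1/m}+\frac CT\,\eps^{-3/(4m)}\Big).
\]
In particular, for each fixed $T$, $\log\mathcal K_m(\eps,T)$ is of exact order $\eps^{-1/m}$ as $\eps\to0$.
\end{theorem}

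\subsection{The lower bound}
A rapidly oscillating harmonic function is exponentially small away from the boundary. This is the mechanism of Hadamard's example and of Mandache's instability theorem for inverse problems \cite{Ma}. Here the coefficient $k$ is tied to the domain and cannot be chosen freely. We therefore prescribe the harmonic function first, and solve for a curve that makes it part of a stationary adjoint solution.

\begin{proposition}\label{example}
There are constants $n_0$ and $M_0,M_1,\dots$ with the following property. For every integer $n\ge n_0$ and every $0<A\le n^{-2}$, there is a real analytic $2\pi/n$-periodic function $h$ such that
\[
\|h^{(i)}\|_\infty\le M_iAn^{i-2}\quad(i\ge0),\qquad A/2\le\eps_h\le2A,
\]
and such that, for every $T>0$, each null control for the constant datum $U_0=(1,1)$ in $\Omega_h$ satisfies
\[
\|f\|_{L^2(\gamma_T)}\ge\frac{2^n}{An\sqrt T}.
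\]
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and define conjugate harmonic functions by
\[
\varphi+\mathrm i\widetilde\varphi=A\big(z^n-(4z)^{-n}\big).
\]
On $\Gamma_0$ we have $\varphi=0$ and $|\pn\varphi|=4An2^{-n}|\cos n\theta|$. We look for periodic functions $h(\theta)$ and $\psi(\theta)>0$ with
\begin{equation}\label{ode}
h''=(1+h'^2)\Big(1-J+J\frac\varphi\psi\Big),\qquad\psi'=J\widetilde\varphi,
\end{equation}
where $\varphi$ and $\widetilde\varphi$ are evaluated at $z=e^{h(\theta)+\mathrm i\theta}$. By \eqref{curv}, the first equation says that $\varphi=k\psi$ on $\Gamma_1$. The second says that $\psi_s=\widetilde\varphi$, so $\psi_{ss}=\pn\varphi$ by the Cauchy--Riemann equations. Thus $\Phi=(\varphi,\psi)$ will be a stationary solution of \eqref{adj}.

Put $\sigma=1/n$, $\xi=n\theta$, $h=A\sigma^2g(\xi)$ and $\psi=1+A\sigma P(\xi)$, and denote $d/d\xi$ by a dot. Then $J=e^{A\sigma^2g}(1+A^2\sigma^2\dot g^2)^{1/2}$, and \eqref{ode} becomes
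\begin{equation}\label{ode2}
\begin{aligned}
\ddot g&=(1+A^2\sigma^2\dot g^2)\Big(\frac{1-J}A+J\,\frac{e^{A\sigma g}-4^{-n}e^{-A\sigma g}}{1+A\sigma P}\cos\xi\Big),\\
\dot P&=J\big(e^{A\sigma g}+4^{-n}e^{-A\sigma g}\big)\sin\xi .
\end{aligned}
\end{equation}
Consider the region $|g|,|\dot g|,|P|\le3$. There the right-hand sides are analytic, and their partial derivatives of each order are bounded uniformly for large $n$ and $A\le\sigma^2$. Moreover, $(1-J)/A=-\sigma^2g+O(A\sigma^2)$ and $A\sigma+4^{-n}=O(\sigma^3)$. So in this region
\begin{equation}\label{ode3}
\ddot g=\cos\xi-\sigma^2g+O(\sigma^3),\qquad\dot P=\sin\xi+O(\sigma^3).
\end{equation}

Take the initial values $g(0)=\alpha-1$ and $\dot g(0)=P(0)=0$, with $|\alpha|\le1$. Integrating \eqref{ode3} shows that, for large $n$, the solution stays in the region on $[0,\pi]$ and satisfies $g=\alpha-\cos\xi+O(\sigma^2)$. Inserting this in \eqref{ode3} and integrating again, we get
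\[
\dot g(\pi)=-\pi\alpha\sigma^2+O(\sigma^3).
\]
This quantity is continuous in $\alpha$ and, for large $n$, has opposite signs at $\alpha=\pm1$. Choose $\alpha$ with $\dot g(\pi)=0$.

System \eqref{ode2} is invariant under the reflections $\xi\mapsto-\xi$ and $\xi\mapsto2\pi-\xi$. Since $\dot g(0)=\dot g(\pi)=0$, uniqueness shows that $(g,P)$ extends to an even, $2\pi$-periodic, analytic solution. Differentiating \eqref{ode2} bounds each derivative of $g$ uniformly, which gives the bounds on $h^{(i)}$. Also $k=\varphi/\psi=A(\cos n\theta+O(\sigma^3))$, so $A/2\le\eps_h\le2A$.

Finally, $|\varphi|\le CA$ in $\Omega_h$, and $\psi$ and $J$ tend uniformly to $1$ as $n\to\infty$. For large $n$ we therefore have
\[
(U_0,\Phi)=\int_{\Omega_h}\varphi+\int_{\Gamma_1}\psi\ge6,\qquad\Ob^{1/2}\le4An2^{-n}\sqrt{\pi T/2}\le6An2^{-n}\sqrt T .
\]
Lemma \ref{dual} gives the lower bound for $f$.
\end{proof}

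\begin{proof}[Proof of the lower bound in Theorem \ref{thmB}]
Take $A=2\eps$ and $n=\lfloor c_m\eps^{-1/m}\rfloor$, so that $An^m\le2c_m^m$. If $c_m$ is small, and then $\eps_0$ is small, we have $n\ge n_0$ and $A\le n^{-2}$, and the function $h$ of Proposition \ref{example} belongs to $\mathcal H_m$. It satisfies $\eps_h\ge\eps$. Since $\|(1,1)\|\le C$ and $An\le1/n$, we get $K_T(\Omega_h)\ge2^nT^{-1/2}$ for small $\eps$.
\end{proof}

\subsection{The upper bound}
For a general $h\in\mathcal H_m$, we only know that $|k|$ is comparable to $\eps_h$ on an arc of length about $\eps_h^{1/m}$. We take this length as the parameter $r$, and use Proposition \ref{carl} with weights of two different strengths that peak on the arc.

\begin{proof}[Proof of the upper bound in Theorem \ref{thmB}]
Let $h\in\mathcal H_m$ with $\eps_h>0$. The claimed bound decreases with $\eps$, so it suffices to prove it for $K_T(\Omega_h)$ with $\eps=\eps_h$. Note that $\eps_h\le C$. As $K_T$ is nonincreasing, we may also assume $T\le1$. All constants below depend only on $m$ and $\gamma$.

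\emph{Step 1: uniformity and the scale $r$.} In the coordinates $(y,\theta)$, $y=\log\rho$, the map
\[
(y,\theta)\mapsto\big(y+(1+y/\log2)h(\theta),\,\theta\big)
\]
sends $\overline\Omega_0$ onto $\overline\Omega_h$ and fixes $\Gamma_0$. It is uniformly bounded in $C^4$, and so is its inverse. We use it to transport a fixed function satisfying \eqref{eta} from $\Omega_0$ to $\Omega_h$. The constants in Propositions \ref{gen} and \ref{carl} are then uniform in $h$.

Let $L$ be the length of $\Gamma_1$, so that $4\le L\le C$. Measure the arclength $s\in[-L/2,L/2]$ from a point where $|k|=\eps$. By \eqref{curv}, $|\partial_s^mk|\le C$. The Landau--Kolmogorov inequality gives $|\partial_s^ik|\le C\eps^{1-i/m}$ for $i=1,2$. Take $r=c_2\eps^{1/m}$, with the constant $c_2$ so small that
\[
r\le\tfrac12,\qquad|k_s|\le\frac{\eps}{6r},\qquad|k_{ss}|\le\frac\eps{r^2}.
\]
Let $\Sigma'=\{|s|\le3r\}\times(0,T)$ and $\Sigma''=\Sigma\setminus\Sigma'$, and put $Q=r^{-2}\psi_s^2+r^{-4}\psi^2$. On $\Sigma'$ we have $|k|\ge\eps/2$ and $\psi=\varphi/k$. Using $\tau\ge1/r$, we obtain
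\begin{equation}\label{Q}
|R\psi|^2\le C\eps^2Q\ \text{ on }\Sigma,\qquad r\eps^2Q\le C\big(\tau\varphi_s^2+\tau^3\varphi^2\big)\ \text{ on }\Sigma'.
\end{equation}

\emph{Step 2: the weights.} For $s\in\R$, define
\[
j(s)=(1+s^2/r^2)^{-1/4},\qquad Z(s)=r\big(10^{1/4}-1/j(s)\big).
\]
The function $Z$ is even, decreases with $|s|$, and vanishes at $|s|=3r$. For $|s|\le L$ we have $c\sqrt r\le j\le1$. Direct differentiation gives
\begin{equation}\label{Z}
cj\le-Z'\le Cj,\qquad Z''\ge cj^3/r,\qquad|Z'''|\le Cj^5/r^2\qquad(s\ge2r).
\end{equation}

As a function on $\Gamma_1$, $Z$ has a corner at $s=\pm L/2$, so we write it as the maximum of two smooth functions. Let $\varrho_+$ be the $L$-periodic function that equals $s^2$ on $[-L/4,L/2]$ and passes from $s^2$ to $(L-s)^2$ on $[L/2,3L/4]$, by a convex combination with a fixed smooth cutoff in $s/L$. Let $\varrho_-(s)=\varrho_+(-s)$. Extend $\varrho_\pm$ to $\overline\Omega_h$ so that they are constant along rays, and set
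\[
\Pi_\pm=r^2+\varrho_\pm+\eta^2,\qquad\zeta_\pm=10^{1/4}r-\sqrt r\,\Pi_\pm^{1/4}.
\]
For $|s|\le L/2$ we have $\min(\varrho_+,\varrho_-)=s^2$, so $\max(\zeta_+,\zeta_-)=Z$ on $\Gamma_1$. The functions $\Pi_\pm$ are bounded in $C^3$ and satisfy $|\nabla\Pi_\pm|\le C\Pi_\pm^{1/2}$. Therefore $|\zeta_\pm|\le C$ and
\[
|D^i\zeta_\pm|\le C\sqrt r\,\Pi_\pm^{1/4-i/2}\le C\sqrt r\,(r+\eta)^{1/2-i},\qquad i=1,2,3.
\]
We can thus fix $\delta>0$, independent of $r$ and $h$, such that the four functions $\delta\zeta_\pm$ and $2\delta\zeta_\pm$ are admissible. For $i=1,2$, put $\ell_i=\tau(i\delta Z-E)$ on $\Sigma$, and
\[
\mathcal B_i=\iint_\Sigma e^{2\ell_i}\big(\tau^3\varphi^2+\tau|\nabla\varphi|^2\big),\qquad\mathcal N=\iint_{\Sigma''}e^{2\ell_1}j^5Q .
\]

\emph{Step 3: estimates from the interior.} Add the inequalities \eqref{C} for $i\delta\zeta_+$ and $i\delta\zeta_-$. By \eqref{tau} and \eqref{Q},
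\[
\mathcal B_i\le C\Ob+C\lambda^{-1}r\eps^2\iint_\Sigma e^{2\ell_i}Q .
\]
By \eqref{Q} again, the part of the last term coming from $\Sigma'$ is at most $C\lambda^{-1}\mathcal B_i$, and we absorb it. Take $\lambda\ge1/\delta$. On $\Sigma''$ we have $Z\le0$ and $\delta\tau\ge1/r$, so
\[
e^{2\ell_2}\le e^{2\ell_1}e^{2Z/r}\le Ce^{2\ell_1}e^{-2/j}\le Cj^5e^{2\ell_1}.
\]
Using also $j^{-5}\le Cr^{-5/2}$, we arrive at
\begin{equation}\label{B}
\mathcal B_1\le C\Ob+C\lambda^{-1}r^{-3/2}\eps^2\mathcal N,\qquad\mathcal B_2\le C\Ob+C\lambda^{-1}r\eps^2\mathcal N .
\end{equation}

\emph{Step 4: an estimate along the curve.} Cut $\Gamma_1$ at $s=0$ and regard $\psi$ as a function of $s\in[0,L]$. Choose $\chi\in C_c^\infty(2r,L-2r)$ with $\chi=1$ on $[3r,L-3r]$ and $|\chi^{(i)}|\le Cr^{-i}$ for $i\le2$. Apply Lemma \ref{ident} on $[0,L]$ with $y=\chi\psi$, $\mu=0$ and $\ell=\tau(\delta Z(s)-E)$. There are no boundary terms, and \eqref{Z} gives
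\[
\mathcal I_1\ge\frac cr\big(\tau j^3w_s^2+\tau^3j^5w^2\big).
\]
By \eqref{tau} and \eqref{Z},
\[
|\ell_{sss}|\le\frac{C\tau^2j^4}{\lambda r},\qquad|\ell_s\ell_{st}|\le\frac C\lambda r^{3/4}\tau^3j^2,\qquad|\ell_{tt}|\le\frac C{\lambda^2}r^{3/2}\tau^3 .
\]
Since $j\ge c\sqrt r$, the last two quantities are at most $C\tau^3j^5/(\lambda r)$. Hence $|\mathcal I_2|\le\frac12\mathcal I_1$ for large $\lambda$.

We have $y_t-y_{ss}=-\chi\pn\varphi-2\chi'\psi_s-\chi''\psi$, and the last two terms are supported in $\Sigma'$. The weight $\ell$ equals $\ell_1$ for $s\le L/2$. For $s\ge L/2$ it is at most the value of $\ell_1$ at the same point of $\Gamma_1$, because $Z(s)\le Z(L-s)$. On $[3r,L/2]$ we have $e^\ell|\psi_s|\le|w_s|+C\tau j|w|$, so that $e^{2\ell_1}j^5Q\le C\mathcal I_1$ there. Repeating the argument with the opposite orientation of $\Gamma_1$ and adding, we obtain
\[
\mathcal N\le C\iint_\Sigma e^{2\ell_1}|\pn\varphi|^2+C\iint_{\Sigma'}e^{2\ell_1}Q .
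\]
On $\Sigma'$ we have $\ell_1\le\ell_2$. So \eqref{Q} and $\tau\ge1/r$ give
\begin{equation}\label{N}
\iint_{\Sigma'}e^{2\ell_1}Q\le\frac{C\mathcal B_2}{r\eps^2},\qquad\mathcal N\le Cr\mathcal B_1+\frac{C\mathcal B_2}{r\eps^2}.
\end{equation}

\emph{Step 5: conclusion.} Combining \eqref{B} and \eqref{N} yields
\[
\mathcal N\le\frac{C\Ob}{r\eps^2}+\frac C\lambda\big(1+\eps^2r^{-1/2}\big)\mathcal N .
\]
Here $\eps^2r^{-1/2}\le C$, so we can fix $\lambda$, independently of $h$ and $T$, to absorb the last term. Then \eqref{B} gives $\mathcal B_2\le C\Ob$. With \eqref{N} and $j^{-5}\le Cr^{-5/2}$, we get
\[
\iint_\Sigma e^{2\ell_1}Q\le Cr^{-7/2}\eps^{-2}\Ob .
\]
This bounds $\psi$, since $Q\ge\psi^2$. It also bounds the right-hand side of \eqref{C} for $\zeta=\delta\zeta_+$, and hence $\varphi$. All these weights are at least $-(E+1)\tau$, and $\tau\le C(r^{-1}+r^{-3/4}/T)$ on $(T/4,3T/4)$. By Proposition \ref{gen},
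\[
\|\Phi(T)\|^2\le\frac CT\int_{T/4}^{3T/4}\|\Phi(t)\|^2\,dt\le\exp\Big(\frac Cr+\frac{C}{r^{3/4}T}\Big)\,\Ob ,
\]
where the powers of $1/r$, $1/\eps$ and $1/T$ have been absorbed in the exponential. Since $r=c_2\eps^{1/m}$, Lemma \ref{dual} gives the upper bound.
\end{proof}

\section{Conclusion}\label{s5}
For the boundary condition $a\pn^2u+d\pn u-bu=0$ with $a\ne0$, the hypothesis $ad>0$ is not necessary for null controllability, and for $N\ge2$ it is not sufficient. The exact condition is that $aH\not\equiv d$ on each Wentzell component. In the planar class of Section \ref{s4}, the logarithm of the worst cost grows like $\eps^{-1/m}$ as the curvature defect $\eps$ tends to zero.

Three questions remain open. We have not determined the corresponding exponent for $N\ge3$. In our examples $k$ changes sign, and we do not know whether the worst cost is smaller under the constraint $k\ge0$. Finally, apart from the rectangle, we have not treated domains in which the Dirichlet and Wentzell parts of the boundary meet.

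\end{document}
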